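# A Short Convergence Proof for Distributed Interference Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the theorem of Huang, Berry and Honig that their multi-channel interference pricing algorithm converges to the optimal power allocation. The hypotheses are theirs: minimum powers are positive, the relative risk aversion of the utilities lies in a fixed proper closed subinterval of $[1,2]$, and the power prices are updated synchronously, with a small step size, on a slower time-scale than the other variables. The proof rests on one estimate, which shows that the power and price updates contract on a logarithmic scale. It needs no game theory, Hessian computation or duality theorem. We also show that, with a smaller step size, the two timing assumptions can be replaced by a bound on the time between updates.

## I. Introduction

Interference pricing lets the links of a wireless network coordinate their powers without a central controller. Each receiver announces what a unit of interference costs it, and each transmitter maximizes its utility less the cost it imposes on others. Huang, Berry and Honig [1] developed this idea into the asynchronous distributed pricing (ADP) algorithm for one channel. Their dual ADP (DADP) algorithm handles several channels by adding a "power price" for each user's budget.

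Suppose that minimum powers are positive and that the relative risk aversion of all utilities lies in one proper closed subinterval of $[1,2]$. Then ADP converges to the unique optimum [1, Prop. 3]. The main theorem [1, Thm. 2] says that DADP does too, if the power prices are updated synchronously, with a small step size, and the other variables settle between these updates.

The proof in [1] has three layers. The updates are recast as a supermodular game with twice as many players, so that the theory in [2] applies. Next, the Hessian of the total utility is computed in the logarithmic variables of [3] and shown to be negative definite. Finally, the argument uses strong duality, bounds the Hessian of the dual function, and invokes a convergence theorem for gradient projection.

We replace these layers with a single estimate, Lemma 1. Because of the background noise, interference changes by a smaller factor than the powers that cause it, and the assumption on the utilities passes this gain on to the updates. The estimate shows at once that the fixed point is unique, attracts every trajectory, and is Lipschitz in the power prices. A two-line descent inequality then controls the power prices. Concavity of the total utility is never used, and the main tools are the mean value theorem and compactness.

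Scaling arguments in power control go back to Yates [4]. The logarithmic (Thompson) metric has been used to study interference mappings in [5], [6], and the shrinking-box argument for asynchronous iterations is from [7]. Closest to our single channel argument is the work of Dahrouj, Yu and Tang [8]. They prove convergence of a related update in the high-SINR approximation, where the utilities are logarithmic. Shi, Berry and Honig [9] treat a wider class of utilities by an ascent argument, but require prices to be refreshed between power updates. Karamad, Adve and Chow [10] prove local convergence of a damped iteration from its Jacobian. We have not found Lemma 1, which covers separately updated powers and prices and a change in the power prices, in earlier work.

For the power prices, we follow the dual descent approach of [11], as does [1]. Optimality of the limit comes from Everett's observation [12] that a feasible, complementary maximizer of a Lagrangian is optimal. Our two extensions adapt the error bound method of Luo and Tseng [13] and the small-gain reasoning used for inexact gradients in [14]. Asynchronous dual methods for convex problems are studied in [11], [15].

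Sect. II treats one channel, and Sect. III states the main theorem. Appendices A and B contain its entire proof. Sect. IV gives two extensions, which that proof does not use, and Sect. V concludes.

## II. Single Channel Networks

There are $M$ users. User $i$ chooses a power $p_i\in[P_i^{\min},P_i^{\max}]$, and $\mathcal P$ is the product of these intervals. The interference plus noise and the signal-to-interference plus noise ratio (SINR) of user $i$ are

$$I_i(\boldsymbol p)=n_0+\sum_{j\ne i}h_{ji}p_j,\qquad \gamma_i(\boldsymbol p)=\frac{h_{ii}p_i}{I_i(\boldsymbol p)},\tag{1}$$

where $n_0>0$, $h_{ii}>0$ and $h_{ji}\ge0$. The spreading factor of [1] is absorbed into the cross gains, which only rescales the prices. Each utility $u_i$ is strictly concave and twice continuously differentiable, with $u_i'>0$. The goal is to solve

$$\max_{\boldsymbol p\in\mathcal P}\ U(\boldsymbol p),\qquad U(\boldsymbol p)=\sum_i u_i(\gamma_i(\boldsymbol p)).\tag{P1}$$

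We assume the conditions of [1, Prop. 3]:

- **C1)** $P_i^{\min}>0$ for all $i$.
- **C2)** There is an interval $[a,b]\subsetneq[1,2]$ such that $-\gamma u_i''(\gamma)/u_i'(\gamma)\in[a,b]$ for all $i$ and all $\gamma\in\gamma_i(\mathcal P)$.

### A. The ADP Algorithm

Define

$$f_i(\boldsymbol p)=\frac{\gamma_iu_i'(\gamma_i)}{p_i},\qquad \mathcal C_i(\boldsymbol p)=\frac{\gamma_iu_i'(\gamma_i)}{I_i}.\tag{2}$$

These are user $i$'s marginal gain from its own power and marginal loss from interference. Thus

$$\frac{\partial U}{\partial p_i}=f_i(\boldsymbol p)-\sum_{j\ne i}h_{ij}\,\mathcal C_j(\boldsymbol p).\tag{3}$$

To prepare for Sect. III, we give each user a fixed power price $\mu_i\ge0$. The original ADP algorithm has $\boldsymbol\mu=\boldsymbol 0$. A *price update* sets the interference price $\pi_i$ to $\mathcal C_i(\boldsymbol p)$. A *power update* sets $p_i$ to

$$\mathcal W_i(\boldsymbol p,\boldsymbol\pi,\mu_i)=\mathop{\arg\max}_{x\in[P_i^{\min},P_i^{\max}]}\Big\{u_i\Big(\frac{h_{ii}x}{I_i(\boldsymbol p)}\Big)-c_ix\Big\},\qquad c_i=\mu_i+\sum_{j\ne i}h_{ij}\pi_j.\tag{4}$$

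The algorithm starts from any $\boldsymbol p\in\mathcal P$ and $\boldsymbol\pi\ge\boldsymbol 0$. Each variable is updated at its own unbounded set of times.

Let $\boldsymbol p'$ be $\boldsymbol p$ with its $i$th entry replaced by (4). The objective in (4) is strictly concave, so $p_i'$ is characterized by

$$f_i(\boldsymbol p')\ge c_i\ \text{ if }p_i'>P_i^{\min},\qquad f_i(\boldsymbol p')\le c_i\ \text{ if }p_i'<P_i^{\max}.\tag{5}$$

A *fixed point for $\boldsymbol\mu$* is a pair $(\boldsymbol p,\boldsymbol\pi)$ that no update changes.

### B. Convergence Analysis of the ADP Algorithm

By compactness, there are $\eta\in(0,1)$ and $m>0$ such that $n_0\ge\eta I_i$ and $f_i\ge m$ on $\mathcal P$ for all $i$. Put

$$\beta=1-(2-b)\eta,\qquad q=1-\frac{(1+a-b)\eta}{a}.\tag{6}$$

Then $0<\beta\le1$. Also $0<q<1$, because a proper closed subinterval of $[1,2]$ has length $b-a<1$.

**Lemma 1:** Assume C1 and C2. Let $(\boldsymbol p^*,\boldsymbol\pi^*)$ be a fixed point for $\boldsymbol\nu\ge\boldsymbol 0$, and let $\boldsymbol p\in\mathcal P$ satisfy $|\log(p_j/p_j^*)|\le d$ for all $j$. Then, for every $i$:

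(a) $|\log(\mathcal C_i(\boldsymbol p)/\pi_i^*)|\le\beta d$.

(b) If $|\log(\pi_j/\pi_j^*)|\le\beta d$ for all $j$, and $\mu_i\ge0$, then
$$\Big|\log\frac{\mathcal W_i(\boldsymbol p,\boldsymbol\pi,\mu_i)}{p_i^*}\Big|\le qd+\frac{|\mu_i-\nu_i|}{m}.$$

**Proposition 1:** Assume C1 and C2. For each $\boldsymbol\mu\ge\boldsymbol 0$, the function $U(\boldsymbol p)-\langle\boldsymbol\mu,\boldsymbol p\rangle$ has a unique maximizer $\bar{\boldsymbol p}(\boldsymbol\mu)$ on $\mathcal P$. The only fixed point for $\boldsymbol\mu$ is $(\bar{\boldsymbol p}(\boldsymbol\mu),\mathcal C(\bar{\boldsymbol p}(\boldsymbol\mu)))$, and the algorithm converges to it from every initialization. Moreover, for all $\boldsymbol\mu,\boldsymbol\nu\ge\boldsymbol 0$,

$$\max_i\Big|\log\frac{\bar p_i(\boldsymbol\mu)}{\bar p_i(\boldsymbol\nu)}\Big|\le\frac{\|\boldsymbol\mu-\boldsymbol\nu\|_\infty}{m(1-q)}.\tag{7}$$

Both results are proved in Appendix A. Taking $\boldsymbol\mu=\boldsymbol 0$ recovers [1, Prop. 3].

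## III. Multi-channel Networks

Now there are $K$ channels, indexed by a superscript $k$. Each has its own gains, noise and utilities, and is modeled as in Sect. II with $\boldsymbol p^k\in\mathcal P$. Write

$$U(\boldsymbol p)=\sum_k\sum_iu_i^k(\gamma_i^k(\boldsymbol p^k)),\qquad g_i(\boldsymbol p)=\sum_kp_i^k-P_i^{\max}.$$

The problem becomes

$$\max\ \{U(\boldsymbol p):\boldsymbol p\in\mathcal P^K,\ \boldsymbol g(\boldsymbol p)\le\boldsymbol 0\}.\tag{P2}$$

We take it to be feasible, which means that $KP_i^{\min}\le P_i^{\max}$ for all $i$.

### A. The DADP Algorithm

The updates of Sect. II-A run on every channel, and user $i$ applies the same power price $\mu_i$ to all of them. That price is adjusted by

$$\mu_i\leftarrow[\mu_i+\kappa g_i(\boldsymbol p)]^+,\tag{8}$$

where $\kappa>0$ and $[x]^+=\max\{x,0\}$. The timing assumptions of [1] are:

- **A1)** All users perform (8) at the same instants.
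- **A2)** Between consecutive such instants, the powers and interference prices converge to a fixed point.

### B. Convergence Analysis of the DADP Algorithm

Choose $\eta$ and $m$ so that they are valid on all channels. With $\|\cdot\|$ denoting the Euclidean norm, let

$$\Lambda=\frac{K\,\|(P_1^{\max},\dots,P_M^{\max})\|}{m(1-q)}.\tag{9}$$

**Theorem 1:** Suppose that C1 and C2 hold on every channel. Then Problem P2 has a unique optimal solution $\boldsymbol p^*$. Under A1 and A2, if $0<\kappa<1/\Lambda$, the powers in the DADP algorithm converge to $\boldsymbol p^*$ from every initialization. The interference prices and power prices also converge.

This is [1, Thm. 2] with an explicit step size. The proof, in Appendix B, uses (7) to show that each update (8) lowers the dual function by at least a fixed multiple of the squared step. The steps therefore tend to zero, and every limit point of the power prices certifies optimality. The dual function is never differentiated, so powers at the ends of their ranges cause no difficulty.

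The proof in [1], though not its theorem, also asserts that the optimal power prices are unique. This can fail. If $M=K=1$ and $u=\log$, every $\mu\in[0,1/P^{\max}]$ is dual optimal. Theorem 1 covers such cases.

## IV. Extensions

The proof in [1] ends by asserting a geometric rate. This holds even when the optimal power prices are not unique, as we show in Appendix C.

**Proposition 2:** Under all the hypotheses of Theorem 1, the power prices and the powers converge geometrically in the number of updates (8).

The simulations in [1] suggest that A2 is unnecessary. In fact, both timing assumptions can be replaced by the following one.

- **A3)** Time is slotted, and every power, interference price and power price is updated at least once in any $N$ consecutive slots. Updates use the values from the previous slot, except that, as in [1], a power update uses the current power price.

**Proposition 3:** Suppose that C1 and C2 hold on every channel. Under A3, if $0<\kappa<(1-q)/(5N\Lambda)$, then all the convergence conclusions of Theorem 1 hold.

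The proof is in Appendix D.

## V. Conclusions

Under C1 and C2, the convergence of both pricing algorithms follows from one contraction estimate. For DADP, the step size must be small, and the updates must satisfy either A1 and A2 or A3. Our step size bounds are sufficient and may be conservative, and we prove no rate under A3. Utilities outside C2, such as $\log(1+\gamma)$, are not covered.

## Appendix

### A. Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1:* For a positive quantity $x$, write $\hat x=\log(x/x^*)$, where $x^*$ is its value at the fixed point.

The derivatives $\partial\log I_i/\partial\log p_j=h_{ji}p_j/I_i$, $j\ne i$, are nonnegative and sum to $1-n_0/I_i\le1-\eta$. Since $\mathcal P$ is a box in logarithmic coordinates, the mean value theorem gives

$$|\hat I_i|\le(1-\eta)d.\tag{10}$$

By C2, the slope of $\log(\gamma u_i'(\gamma))$ with respect to $\log\gamma$ lies in $[1-b,1-a]$. Also $\hat\gamma_i=\hat p_i-\hat I_i$. Hence, by (2), at each point of $\mathcal P$ there is an $r\in[a,b]$ such that

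$$\hat{\mathcal C}_i=-(r-1)\hat p_i-(2-r)\hat I_i,\qquad \hat f_i=-r\hat p_i+(r-1)\hat I_i.\tag{11}$$

The first identity and (10) give $|\hat{\mathcal C}_i|\le(1-(2-r)\eta)d\le\beta d$. This proves (a).

For (b), let $\boldsymbol p'$ be the profile after user $i$'s update, so that $I_i(\boldsymbol p')=I_i(\boldsymbol p)$. Put $\delta=|\mu_i-\nu_i|$. The costs in (4) satisfy $c_i^*\le e^{\beta d}c_i+\delta$ and $c_i\le e^{\beta d}c_i^*+\delta$.

Suppose that $p_i'>p_i^*$. Then $p_i'>P_i^{\min}$ and $p_i^*<P_i^{\max}$. By (5) and $f_i\ge m$,

$$f_i(\boldsymbol p^*)\le c_i^*\le e^{\beta d}c_i+\delta\le e^{\beta d}f_i(\boldsymbol p')+\delta\le e^{\beta d+\delta/m}f_i(\boldsymbol p').$$

If $p_i'<p_i^*$, the same chain holds with $(\boldsymbol p',c_i)$ and $(\boldsymbol p^*,c_i^*)$ exchanged. If $p_i'=p_i^*$, there is nothing to prove. In the first two cases, (10) and the second identity in (11), applied at $\boldsymbol p'$, give

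$$r|\hat p_i'|\le(r-1)(1-\eta)d+\beta d+\frac\delta m=\big(r-(1+r-b)\eta\big)d+\frac\delta m.$$

Divide by $r\ge1$. Since $(1+r-b)/r=1-(b-1)/r\ge(1+a-b)/a$, we obtain (b). ∎

*Proof of Proposition 1:* A maximizer $\boldsymbol p$ exists by compactness. By (3), its first-order conditions are exactly (5) with $\boldsymbol p'=\boldsymbol p$ and $\boldsymbol\pi=\mathcal C(\boldsymbol p)$. So every maximizer gives a fixed point.

Let $(\boldsymbol p,\boldsymbol\pi)$ and $(\boldsymbol p^*,\boldsymbol\pi^*)$ be any fixed points for $\boldsymbol\mu$ and $\boldsymbol\nu$, and put $d=\max_j|\hat p_j|$. Parts (a) and (b) of Lemma 1, in that order, give

$$d\le qd+\|\boldsymbol\mu-\boldsymbol\nu\|_\infty/m.$$

Taking $\boldsymbol\mu=\boldsymbol\nu$ shows that the fixed point, and hence the maximizer, is unique. The general case is (7).

Now run the algorithm, and measure from the fixed point for $\boldsymbol\mu$. Suppose that $\max_j|\hat p_j|\le d$ from some time on. Once every user has made a further price update, (a) gives $\max_j|\hat\pi_j|\le\beta d$ from then on. Once every user has then made a power update, (b) gives $\max_j|\hat p_j|\le qd$ from then on. The supposition holds initially with $d=\max_j\log(P_j^{\max}/P_j^{\min})$. By induction, the powers and prices converge. ∎

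### B. Proof of Theorem 1

For $\boldsymbol\mu\ge\boldsymbol 0$, let $L(\boldsymbol p,\boldsymbol\mu)=U(\boldsymbol p)-\langle\boldsymbol\mu,\boldsymbol g(\boldsymbol p)\rangle$. This function separates over the channels. By Proposition 1, it has a unique maximizer $\bar{\boldsymbol p}(\boldsymbol\mu)$ on $\mathcal P^K$, which is the power profile reached in A2. Put

$$D(\boldsymbol\mu)=L(\bar{\boldsymbol p}(\boldsymbol\mu),\boldsymbol\mu),\qquad \boldsymbol G(\boldsymbol\mu)=\boldsymbol g(\bar{\boldsymbol p}(\boldsymbol\mu)).$$

For $x,y\in(0,P]$ we have $|x-y|\le P|\log(x/y)|$. So (7) shows that $\boldsymbol G$ is Lipschitz with constant $\Lambda$. Also,

$$D(\boldsymbol\mu)\ge L(\bar{\boldsymbol p}(\boldsymbol\nu),\boldsymbol\mu)=D(\boldsymbol\nu)+\langle\boldsymbol G(\boldsymbol\nu),\boldsymbol\nu-\boldsymbol\mu\rangle.\tag{12}$$

Let $\boldsymbol\mu(t)\ge\boldsymbol 0$ be the power prices after the $t$th update (8), and let $\boldsymbol\Delta(t)=\boldsymbol\mu(t+1)-\boldsymbol\mu(t)$.

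*Step 1: The steps tend to zero.* Each $\Delta_i(t)$ lies between $0$ and $\kappa G_i(\boldsymbol\mu(t))$, so $\langle\boldsymbol G(\boldsymbol\mu(t)),\boldsymbol\Delta(t)\rangle\ge\|\boldsymbol\Delta(t)\|^2/\kappa$. By (12) and the Lipschitz bound,

$$D(\boldsymbol\mu(t))-D(\boldsymbol\mu(t+1))\ge\langle\boldsymbol G(\boldsymbol\mu(t+1)),\boldsymbol\Delta(t)\rangle\ge\Big(\frac1\kappa-\Lambda\Big)\|\boldsymbol\Delta(t)\|^2.\tag{13}$$

The function $D$ is bounded below by the value of $U$ at any feasible point. Hence $\boldsymbol\Delta(t)\to\boldsymbol 0$.

*Step 2: The power prices are bounded.* Let $F$ bound every $f_i^k$ on $\mathcal P$. If $\mu_i(t)>F$, then (5) puts all of user $i$'s powers at $P_i^{\min}$. Thus $G_i\le0$, and $\mu_i$ does not increase. Since the steps are bounded, so is $\boldsymbol\mu(t)$.

*Step 3: Limit points give the optimum.* Let $\boldsymbol\nu$ be a limit point of $\boldsymbol\mu(t)$, and let $\boldsymbol p^*=\bar{\boldsymbol p}(\boldsymbol\nu)$. Step 1 and continuity give

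$$\boldsymbol\nu=[\boldsymbol\nu+\kappa\boldsymbol g(\boldsymbol p^*)]^+.\tag{14}$$

Thus $\boldsymbol g(\boldsymbol p^*)\le\boldsymbol 0$ and $\langle\boldsymbol\nu,\boldsymbol g(\boldsymbol p^*)\rangle=0$. Every feasible $\boldsymbol p\ne\boldsymbol p^*$ therefore satisfies

$$U(\boldsymbol p)\le L(\boldsymbol p,\boldsymbol\nu)<L(\boldsymbol p^*,\boldsymbol\nu)=U(\boldsymbol p^*).$$

So $\boldsymbol p^*$ is the unique optimal solution of P2. In particular, it is the same for all limit points, and $\bar{\boldsymbol p}(\boldsymbol\mu(t))\to\boldsymbol p^*$.

Between updates $t+1$ and $t+2$, the powers and interference prices start at the fixed point for $\boldsymbol\mu(t)$. By (7) and Lemma 1, their logarithms stay within $\|\boldsymbol\Delta(t)\|/(m(1-q))$ of those at the fixed point for $\boldsymbol\mu(t+1)$. Hence they converge along the whole trajectory.

*Step 4: The power prices converge.* If $K=1$ or $KP_i^{\min}=P_i^{\max}$, then $g_i$ does not change sign on $\mathcal P^K$, so $\mu_i(t)$ is monotone and bounded. Otherwise, $\boldsymbol p^*$ determines $\nu_i$ for every limit point $\boldsymbol\nu$. Indeed, if $g_i(\boldsymbol p^*)<0$, then $\nu_i=0$. If $g_i(\boldsymbol p^*)=0$, some $p_i^{*k}$ lies strictly between its bounds, and then $\nu_i=\partial U(\boldsymbol p^*)/\partial p_i^k$. ∎

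### C. Proof of Proposition 2

Let $\mathcal N$ be the set of $\boldsymbol\nu\ge\boldsymbol 0$ with $\bar{\boldsymbol p}(\boldsymbol\nu)=\boldsymbol p^*$ and $\langle\boldsymbol\nu,\boldsymbol g(\boldsymbol p^*)\rangle=0$. It is nonempty by Step 3, and $D=U(\boldsymbol p^*)$ on it. Put $s_i^k=\partial U(\boldsymbol p^*)/\partial p_i^k$. By (3), (5) and Proposition 1, $\mathcal N$ is the product of the intervals cut from $[0,\infty)$ by

$$\nu_i\le s_i^k\ \text{ if }p_i^{*k}>P_i^{\min},\qquad \nu_i\ge s_i^k\ \text{ if }p_i^{*k}<P_i^{\max},\qquad \nu_i\le0\ \text{ if }g_i(\boldsymbol p^*)<0.$$

Let $E(t)=D(\boldsymbol\mu(t))-U(\boldsymbol p^*)\ge0$. Let $\sigma(t)$ be the max-norm distance from $\boldsymbol\mu(t)$ to $\mathcal N$, which is bounded by Step 2. We claim that, for some $c>0$,

$$E(t)\ge c\,\sigma(t)^2.\tag{15}$$

If $\sigma=\sigma(t)>0$, then $\boldsymbol\mu(t)$ violates one of the displayed inequalities by exactly $\sigma$. Note that

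$$L(\boldsymbol p^*,\boldsymbol\mu(t))=U(\boldsymbol p^*)+\sum_i\mu_i(t)|g_i(\boldsymbol p^*)|.$$

A violation of the third kind thus gives $E(t)\ge\sigma|g_i(\boldsymbol p^*)|$, which suffices because $\sigma$ is bounded. For the other two kinds, $L(\cdot,\boldsymbol\mu(t))$ has slope $\sigma$ at $\boldsymbol p^*$ in a coordinate direction pointing into $\mathcal P^K$. The second derivatives of $U$ are bounded. So, for a small $\epsilon>0$ independent of $t$, moving a distance $\epsilon\sigma$ stays in $\mathcal P^K$ and raises $L$ by at least $\epsilon\sigma^2/2$. This proves (15).

Now let $\boldsymbol\nu$ be the Euclidean projection of $\boldsymbol\mu(t+1)$ onto $\mathcal N$. Since (8) is a projection onto the nonnegative orthant,

$$\langle\boldsymbol G(\boldsymbol\mu(t))-\boldsymbol\Delta(t)/\kappa,\ \boldsymbol\nu-\boldsymbol\mu(t+1)\rangle\le0.$$

Together with (12) and the Lipschitz bound, this gives

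$$E(t+1)\le\langle\boldsymbol G(\boldsymbol\mu(t+1)),\boldsymbol\nu-\boldsymbol\mu(t+1)\rangle\le(\Lambda+1/\kappa)\|\boldsymbol\Delta(t)\|\sqrt M\,\sigma(t+1).$$

By (15) and then (13), there are constants $c',c''>0$ with

$$E(t+1)\le c'\|\boldsymbol\Delta(t)\|^2\le c''\big(E(t)-E(t+1)\big).$$

So $E(t)$ decays geometrically, and by (13) so does $\|\boldsymbol\Delta(t)\|$. Summing the steps gives the rate for the power prices. The rate for the powers follows from (7) and the last part of Step 3. ∎

### D. Proof of Proposition 3

Here $t$ counts slots. Discard the first $N$ slots, so that $\boldsymbol\mu\ge\boldsymbol 0$ and $\boldsymbol\pi>\boldsymbol 0$. Define the distance between two pairs $(\boldsymbol p,\boldsymbol\pi)$ as the least $d$ such that their log-powers differ by at most $d$ and their log-prices by at most $\beta d$. Put $\ell=1/(m(1-q))$. By (7) and Lemma 1(a), the fixed point is $\ell$-Lipschitz in $\boldsymbol\mu$ for this metric.

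Let $e(t)$ be the distance from $(\boldsymbol p(t),\boldsymbol\pi(t))$ to the fixed point for $\boldsymbol\mu(t)$, and let $\delta(t)=\sum_{s=t}^{t+2N-1}\|\boldsymbol\Delta(s)\|$. Apply Lemma 1 with $\boldsymbol\nu=\boldsymbol\mu(t)$ and $d=e(t)+\ell\delta(t)$, noting that

$$d':=qd+\delta(t)/m=qe(t)+\ell\delta(t)\le d.$$

For the next $2N$ slots, the state stays within $d$ of the fixed point for $\boldsymbol\mu(t)$. After $N$ slots the log-powers are within $d'$ of it, and after $N$ more the log-prices are within $\beta d'$. Allowing for the movement of the fixed point, we obtain

$$e(t+2N)\le qe(t)+2\ell\delta(t).$$

Let $X_T^2=\sum_{t\le T}\|\boldsymbol\Delta(t)\|^2$ and $Y_T^2=\sum_{t\le T}e(t)^2$. Below, $b_0,b_1,b_2$ are constants independent of $T$. Minkowski's inequality gives

$$(1-q)Y_T\le b_0+4N\ell X_T.\tag{16}$$

Whichever users perform (8), we have $\langle\boldsymbol g(\boldsymbol p(t)),\boldsymbol\Delta(t)\rangle\ge\|\boldsymbol\Delta(t)\|^2/\kappa$. Also, $\|\boldsymbol g(\boldsymbol p(t))-\boldsymbol G(\boldsymbol\mu(t))\|\le(\Lambda/\ell)e(t)$. So (13) holds with $(\Lambda/\ell)e(t)\|\boldsymbol\Delta(t)\|$ subtracted from its right side. Summing, and using the Cauchy–Schwarz inequality and (16), gives

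$$\Big(\frac1\kappa-\Lambda-\frac{4N\Lambda}{1-q}\Big)X_T^2\le b_1+b_2X_T.$$

The coefficient on the left is positive by the choice of $\kappa$. Hence $X_T$ and $Y_T$ are bounded, so $\boldsymbol\Delta(t)\to\boldsymbol 0$ and $e(t)\to0$.

If $\mu_i$ has exceeded $F$ for $N$ consecutive slots, all of user $i$'s powers equal $P_i^{\min}$. It then cannot increase until it has fallen to $F$ or below. So $\boldsymbol\mu(t)$ is bounded.

Suppose that $\boldsymbol\mu(t_j)\to\boldsymbol\nu$. Each user performs (8) within $N$ slots of $t_j$. Along those slots, $\boldsymbol\mu\to\boldsymbol\nu$, $\boldsymbol p\to\bar{\boldsymbol p}(\boldsymbol\nu)$ and $\boldsymbol\Delta\to\boldsymbol 0$, so (14) holds. As in Step 3, $\bar{\boldsymbol p}(\boldsymbol\mu(t))\to\boldsymbol p^*$. Since $e(t)\to0$, the powers converge to $\boldsymbol p^*$ and the interference prices converge. Step 4 applies unchanged. ∎

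## References

[1] J. Huang, R. A. Berry, and M. L. Honig, "Distributed interference compensation for wireless networks," *IEEE J. Sel. Areas Commun.*, vol. 24, no. 5, 2006. Result numbers refer to the authors' manuscript.

[2] D. M. Topkis, *Supermodularity and Complementarity*, Princeton University Press, 1998.

[3] M. Chiang, "Balancing transport and physical layers in wireless multihop networks: Jointly optimal congestion control and power control," *IEEE J. Sel. Areas Commun.*, vol. 23, no. 1, 2005.

[4] R. D. Yates, "A framework for uplink power control in cellular radio systems," *IEEE J. Sel. Areas Commun.*, vol. 13, no. 7, 1995.

[5] H. R. Feyzmahdavian, M. Johansson, and T. Charalambous, "Contractive interference functions and rates of convergence of distributed power control laws," arXiv:1201.3740, 2012.

[6] T. Piotrowski and R. L. G. Cavalcante, "The fixed point iteration of positive concave mappings converges geometrically if a fixed point exists: Implications to wireless systems," arXiv:2110.11055, 2021.

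[7] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*, Prentice Hall, 1989.

[8] H. Dahrouj, W. Yu, and T. Tang, "Power spectrum optimization for interference mitigation via iterative function evaluation," *EURASIP J. Wireless Commun. Netw.*, article 244, 2012.

[9] C. Shi, R. A. Berry, and M. L. Honig, "Monotonic convergence of distributed interference pricing in wireless networks," in *Proc. IEEE ISIT*, 2009.

[10] E. Karamad, R. S. Adve, and J. Chow, "Power control and interference management in dense wireless networks," arXiv:1211.2487, 2012.

[11] S. H. Low and D. E. Lapsley, "Optimization flow control, I: Basic algorithm and convergence," *IEEE/ACM Trans. Netw.*, vol. 7, no. 6, 1999.

[12] H. Everett III, "Generalized Lagrange multiplier method for solving problems of optimum allocation of resources," *Operations Research*, vol. 11, no. 3, 1963.

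[13] Z.-Q. Luo and P. Tseng, "Error bounds and convergence analysis of feasible descent methods: A general approach," *Annals of Operations Research*, vol. 46, 1993.

[14] S. Han, "Gradient methods with dynamic inexact oracles," arXiv:2007.01206, 2020.

[15] M. Bianchi, W. Ananduta, and S. Grammatico, "The distributed dual ascent algorithm is robust to asynchrony," arXiv:2105.01372, 2021.
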